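\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pirl}{\pi_{\mathrm{RLHF}}}
\newcommand{\bu}{\bar u}
\newcommand{\br}{\bar r}
\newcommand{\Rate}{\mathcal{R}}
\DeclareMathOperator{\logit}{logit}

\title{The Distortion of RLHF:\\ Sharp Rates and the Role of Reward Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning from Human Feedback (RLHF) fits one reward to the comparisons of many users. Its \emph{distortion} is the factor by which the resulting policy misses the best average utility attainable within a KL budget $\tau$. \citet{oko2026} bounded the distortion of RLHF with clipped rewards by $O(\beta+\beta\min\{e^B\tau,B,B/\tau\})$, where $\beta$ is the Bradley--Terry temperature and $B$ is the maximum log density ratio between the data distribution $\mu$ and the reference policy $\piref$. We improve this bound to
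\[
O\Big(\beta+\frac{\beta M}{\tau+\log(1+\beta M)}\Big),\qquad M=\log(2+\tau e^B),
\]
and prove that this is the worst-case order of their method for all $\beta\ge1$, $\tau>0$ and $B\ge0$. In particular, a density ratio polynomial in $\beta$ costs only a constant factor. The upper bound also holds with $\KL(\mu\|\piref)$ in place of $M$, or with a quantile of the log density ratio in place of its maximum. We then determine when clipping is needed. If $\mu=\piref$, unclipped RLHF has distortion at most $\beta\coth(\beta/2)$ for every $\tau$. This improves on $O(\beta^2)$, and the leading constant is the best possible. If $\mu\ne\piref$, clipping from below suffices, while without clipping the distortion can reach $\beta e^B$ up to logarithmic factors.
\end{abstract}

\section{Introduction}
RLHF \citep{christiano2017,ouyang2022} learns a reward from pairwise comparisons and then maximizes it near a reference policy. The reward model treats all comparisons as if one person had made them. When users disagree, the learned reward differs from their average utility, and maximizing one need not maximize the other.

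\citet{golz2025} measured this loss by \emph{distortion}. With Bradley--Terry (BT) users of temperature $\beta$, each giving one comparison, they showed that the best possible distortion is $\frac\beta2\coth\frac\beta2$, and that Nash Learning from Human Feedback (NLHF) \citep{munos2024} attains it. RLHF, in contrast, can have distortion $e^{\Omega(\beta)}$. \citet{oko2026} traced this failure to the mismatch $B=\max_x\log(\mu(x)/\piref(x))$ between the distribution $\mu$ of compared alternatives and the reference policy. Their main result (Theorem~4.1 there) says that clipping the reward to a narrow window gives
\begin{equation}\label{eq:old}
\Dist(\pirl)\lesssim \beta+\beta\min\{e^B\tau,\,B,\,B/\tau\}.
\end{equation}

This bound leaves three issues open. It does not meet the known lower bound. It depends on a maximum, which a single rare completion can make arbitrarily large. And it concerns a modified algorithm: for unclipped RLHF with a KL constraint, the only upper bound we know of is $O(\beta^2)$, for $\mu=\piref$ \citep[Theorem~4.4]{oko2026}. We therefore ask:
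\begin{center}
\emph{What is the true cost of distribution mismatch in RLHF, and when is clipping needed?}
\end{center}

\begin{table}[t]
\centering
\caption{Distortion of RLHF. The last four rows take $\tau=1$ and mismatch at least a constant.}
\label{tab:overview}
\small
\begin{tabular}{lcc}
\toprule
Setting & \citet{oko2026} & This paper\\
\midrule
$\mu=\piref$, unclipped & $O(\beta^2)$ & $\le\beta\coth(\beta/2)$ (Thm.~\ref{thm:on})\\
\addlinespace
Mismatch $B$, clipped & $O(\beta B)$, \ $\Omega\big(\frac{\beta B}{\log\beta B}\big)$ & $\Theta\big(\beta+\frac{\beta B}{\log\beta B}\big)$ (Thms.~\ref{thm:main}, \ref{thm:lower})\\
\addlinespace
$K=\KL(\mu\|\piref)$, clipped & --- & $O\big(\beta+\frac{\beta K}{\log\beta K}\big)$ (Thm.~\ref{thm:main})\\
\addlinespace
Mismatch $B$, clipped only below & --- & $O\big(\beta+\frac{\beta B}{\log\beta B}\big)$ (Thm.~\ref{thm:main})\\
\addlinespace
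Mismatch $B\le\beta/2$, unclipped & no upper bound & $\tilde\Theta(\beta e^B)$ (Thm.~\ref{thm:noclip})\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $\tilde\Theta$ hides powers of $\log(\beta e^B)$.}
\end{table}

\subsection{Our Contributions}
Table~\ref{tab:overview} compares our bounds with the earlier ones.
\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:on} treats on-policy data, $\mu=\piref$. Unclipped RLHF has distortion at most $\beta\coth(\beta/2)$ for every KL budget, which is twice the optimum over all algorithms.
\item Section~\ref{sec:off} contains the main theorem. It lowers the rate in \eqref{eq:old}, allows weaker measures of mismatch, and covers a family of clipping rules that includes the original one and one-sided clipping. We also show that the dependence on $B$ becomes exponential if clipping is removed altogether.
\item Section~\ref{sec:lower} gives a lower bound that matches the main theorem up to constants. Unless the mismatch is doubly exponential in $\beta$, it applies to every transformation of the learned reward.
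\end{itemize}

\subsection{Related Work}
\paragraph{Distortion in social choice theory.}
Distortion was introduced by \citet{procaccia2006}. Without a KL constraint, RLHF selects a Borda winner \citep{siththaranjan2023}. For BT users, \citet{golz2025} placed the distortion of the Borda rule between $(1-o(1))\beta$ and $O(\beta^2)$. \citet{oko2026} proved $O(\beta)$, and \citet[Theorem~7.1]{alipour2026} proved the explicit bound $\beta\coth(\beta/2)$. Theorem~\ref{thm:on} extends the last bound from $\tau=\infty$ to every $\tau$ with no loss. The new difficulty is that a KL-constrained policy depends on the magnitudes of the rewards, whereas a Borda winner depends only on their order.

\paragraph{Utilitarian analysis of alignment methods.}
The closest work is \citet{oko2026}. We take from it the normalization of the reward, the placement of the clipping threshold at a fixed win rate, and the plan of bounding the reward above and below by utilities. The median argument in Lemma~\ref{lem:clip} is a version of their effective utility, and the instance in Section~\ref{sec:lower} extends their four-alternative construction. Lemma~\ref{lem:borda} refines the linearization of \citet[Lemma~1]{golz2025}; concavity estimates of this kind also underlie \citet{alipour2026}. Our main departure is to use the exponential form of the RLHF policy, where the earlier upper bounds use essentially only its feasibility and optimality. In another direction, \citet{brodkey2026} extend the guarantee of NLHF to overlapping groups of users.

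\section{Problem Setting}\label{sec:setting}
We work in the model of \citet{golz2025} and \citet{oko2026}. The set $A$ of alternatives is finite, and a user is a vector $u\in[0,1]^A$ drawn from a distribution $\mathcal D$. The average utility is $\bu(x)=\E_u[u(x)]$, and we assume $\bu\not\equiv0$. For $h\colon A\to\mathbb R$ and a distribution $\pi$ on $A$, we write $h(\pi)=\E_{x\sim\pi}[h(x)]$. Logarithms are natural.

\paragraph{Generation of preference data.}
Two alternatives are drawn independently from a distribution $\mu$ of full support and shown to a random user. With $\sigma(t)=1/(1+e^{-t})$ and $\beta\ge1$, the probability that $x$ beats $y$ is $p(x\succ y)=\E_u[\sigma(\beta u(x)-\beta u(y))]$. Define
\[
b(x)=\E_{y\sim\mu}[p(x\succ y)],\qquad b_0=\E_{u,\,y\sim\mu}[\sigma(-\beta u(y))],\qquad s(x)=b(x)-b_0,\qquad a=\tfrac12-b_0 .
\]
Thus $b$ is the Borda score, and $b_0$ is the score of an alternative that every user values at zero. We have $s\ge0$, $b(\mu)=\frac12$ and $s(\mu)=a$.

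\paragraph{Reward estimation.}
The reward $\br$ maximizes the population log-likelihood $\E_{x,y\sim\mu}[p(x\succ y)\log\sigma(\br(x)-\br(y))]$. Let $F(t)=\E_{y\sim\mu}[\sigma(t-\br(y))]$, which is strictly increasing and $\frac14$-Lipschitz. Then
\begin{equation}\label{eq:foc}
F(\br(x))=b(x)\quad(x\in A),\qquad F(0)=b_0 .
\end{equation}
The first equation is the first-order condition, and the second fixes the free additive constant. Since $b\ge b_0$, they imply $\br\ge0$. The choice of constant does not affect any policy below.

\paragraph{Reward clipping.}
Fix a level $\alpha\in(0,\frac12)$ and a width $W\in(\log\frac{1-\alpha}{\alpha},\infty]$. The \emph{$(\alpha,W)$-clipped reward} is
\[
r(x)=\max\{\min\{\br(x),r_{\max}\},r_{\min}\},\qquad F(r_{\min})=\alpha,\qquad r_{\max}=r_{\min}+W .
\]
The rule of \citet{oko2026} is the case $\alpha=\frac12-\frac{c^3}{16}$, $W=2c$ with $0<c\le\frac1{316}$; here $\log\frac{1-\alpha}{\alpha}\le c$. The case $W=\infty$ clips only from below. \emph{Unclipped} RLHF uses $r=\br$.

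\paragraph{Policy optimization.}
Fix a reference policy $\piref$ of full support and a budget $\tau>0$. A policy $\pi$ is \emph{feasible} if $\KL(\pi\|\piref)\le\tau$. The policy $\pirl$ is any feasible maximizer of $r(\pi)$. For $q\in(0,1]$, let $B_q$ be the $q$-quantile of the log density ratio,
\[
B_q=\min\Big\{t:\ \mathbb P_{x\sim\mu}\Big[\log\frac{\mu(x)}{\piref(x)}\le t\Big]\ge q\Big\},\qquad\text{and let}\qquad B=B_1=\max_{x}\log\frac{\mu(x)}{\piref(x)} .
\]
There are two cases (see Appendix~\ref{app:tools}). In the \emph{saturated case}, $\pirl$ is supported on the maximizers of $r$. In the \emph{Gibbs case}, there is $\eta\in(0,\infty)$ with
\begin{equation}\label{eq:gibbs}
\pirl(x)\propto\piref(x)e^{\eta r(x)},\qquad \KL(\pirl\|\piref)=\tau .
\end{equation}

\paragraph{Distortion.}
The distortion of $\pi$ is $\Dist(\pi)=\max_{\pi'\text{ feasible}}\bu(\pi')/\bu(\pi)$. We abbreviate $U=\bu(\pirl)$.

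\section{Warm-up: On-Policy Setting}\label{sec:on}
We start with data drawn from the reference policy. Here the algorithm needs no modification.

\begin{theorem}\label{thm:on}
Let $\mu=\piref$. For every $\tau>0$, unclipped RLHF satisfies
\[
\Dist(\pirl)\le\beta\coth\frac\beta2=\beta\,\frac{1+e^{-\beta}}{1-e^{-\beta}} .
\]
\end{theorem}

\paragraph{On-policy RLHF is within a factor two of optimal.}
For $\mu=\piref$ and any $\tau>0$, no algorithm guarantees distortion below $\frac\beta2\coth\frac\beta2$ \citep[Theorem~5.2]{oko2026}. Moreover, once $\tau\ge\log(1/\min_x\mu(x))$, RLHF is the Borda rule, whose distortion can be $(1-o(1))\beta$ as $\beta\to\infty$ \citep[Theorem~5]{golz2025}. So no bound valid for all $\tau$ has a smaller leading constant. The theorem also covers KL-penalized RLHF, whose solution has the form \eqref{eq:gibbs} with $\tau$ equal to its own divergence.

\subsection{Proof Overview of Theorem~\ref{thm:on}}
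The $O(\beta^2)$ bound of \citet{oko2026} loses a factor $\beta$ when it bounds $\br(x)$ by $\bu(x)$ pointwise. We avoid that step by passing through the function
\[
\psi(p)=\begin{cases}4p-2,&0<p\le\frac12,\\ \logit p=\log\frac p{1-p},&\frac12\le p<1.\end{cases}
\]
It is convex and continuously differentiable, and $\psi(p)=\max\{4p-2,\logit p\}$. Also let $T(x)=\E_u[\tanh(\beta u(x)/2)]\in[0,1]$.

\begin{lemma}\label{lem:borda}
For any $\mu$ we have $T(\mu)=2a$, and for all $x\in A$,
\begin{align}
\tanh(\beta/2)\,\bu(x)&\le T(x)\le 2b(x)-1+4a,\label{eq:T}\\
\beta\bu(x)&\ge\psi(b(x))+4a\ge4s(x).\label{eq:psi}
\end{align}
\end{lemma}

The next lemma says that the budget spent by RLHF is reflected in its Borda scores.

\begin{lemma}\label{lem:budget}
Let $\mu=\piref$, $r=\br$ and $G=\E_{x\sim\pirl}[\psi(b(x))]$. In the Gibbs case, $\tau\le\max\{1,\eta\}\,G$.
\end{lemma}

By Lemma~\ref{lem:borda}, it suffices to show $T(\pi)\le G+4a$ for every feasible $\pi$. If $\eta\le1$, then $\tau\le G$, and the budget is too small to raise $T$ any higher. If $\eta>1$, we show that no feasible policy has Borda score above $(1+G)/2$. The proofs are in Appendix~\ref{app:on}.

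\section{Off-Policy Setting}\label{sec:off}
We now allow $\mu\ne\piref$. For $M\ge0$, define
\[
\Rate(M)=\beta+\frac{\beta M}{\tau+\log(1+\beta M)} .
\]

\begin{theorem}\label{thm:main}
For every $\tau>0$, RLHF with the $(\alpha,W)$-clipped reward satisfies
\[
\Dist(\pirl)\le C\,\Rate(M)
\]
in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $M=\log(2+\tau e^B)$, where $W=\infty$ is allowed;
\item $M=\KL(\mu\|\piref)$ and $W<\infty$;
\item $M=\log(2+\tau e^{B_q}/q)$ for some $q\in(2\alpha,1]$, and $W<\infty$.
\end{enumerate}
The constant $C$ depends only on $\alpha$, $W$ and, in case \textup{(c)}, $q$.
\end{theorem}

\paragraph{Comparison with the previous bound.}
In case (a), the denominator of $\Rate$ is at least $\tau+\frac12$, and $M\le\min\{1+\tau e^B,\,B+\log(2+\tau)\}$. So the theorem implies \eqref{eq:old}, for the same algorithm. At $\tau=1$, it replaces the term $\beta B$ by $\beta B/\log(\beta B)$, which shows that the logarithm in the lower bound of \citet[Theorem~5.1]{oko2026} belongs there. At small budgets the gain is larger. For $\tau=Be^{-B}$, \eqref{eq:old} gives $O(\beta B)$, while Theorem~\ref{thm:main} gives $O(\beta\log(2+B))$ or better.

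\paragraph{Polynomial mismatch costs only a constant.}
If $\mu(x)\le\beta^k\piref(x)$ for all $x$, case (a) gives distortion $O((1+k)\beta)$ for every $\tau$. The optimal order was previously guaranteed for all $\tau$ only when the density ratio is bounded by a constant.

\paragraph{Only part of the data needs to be covered.}
Take, for example, $\alpha=\frac18$, $W=3$ and $q=\frac12$. Case (c) then bounds the distortion in terms of the \emph{median} log density ratio. The other half of the preference data may be arbitrarily unlikely under $\piref$.

\subsection{Proof Overview of Theorem~\ref{thm:main}}\label{sec:overview}
In cases (a) and (b), put $\nu=\mu$ and $q=1$. In case (c), let $\nu$ be $\mu$ conditioned on $\{\log(\mu/\piref)\le B_q\}$. In all cases $\nu\le\mu/q$. Shift the reward by $t_0=\max\{r_{\min},0\}$, and set
\[
f=r-t_0,\qquad f_1=\min\{f,1\},\qquad V=f(\pirl).
\]
We first bound the shifted reward and the utility in terms of each other.

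\begin{lemma}\label{lem:clip}
Let $w=\min\{1,W-\log\frac{1-\alpha}\alpha\}$ and $C_0=20/(w(q-2\alpha))$. For all $x\in A$,
\[
0\le\alpha f_1(x)\le\beta\bu(x)\qquad\text{and}\qquad\bu(x)\le C_0\big(f_1(x)+f_1(\nu)\big).
\]
\end{lemma}

The term $f_1(\nu)$ accounts for utility that comparisons hide, because the opponents drawn from $\mu$ are better still. The larger this term is, the smaller $\eta$ must be.

\begin{lemma}\label{lem:eta}
In the Gibbs case, $\eta\,(f(\nu)-V)\le M$.
\end{lemma}

The key step bounds hidden utility by a change of measure from the competing policy directly to $\pirl$. This is where the logarithm is gained.

\begin{lemma}\label{lem:transfer}
In the Gibbs case, let $D>0$ and let $d\colon A\to[0,D]$ satisfy $d\le\bu$. Every feasible $\pi$ satisfies
\[
d(\pi)\le\frac{2D\eta V+\beta MU}{\tau+\log(1+\beta M)} .
\]
\end{lemma}

It remains to bound $V$ by $U$. This is immediate from Lemma~\ref{lem:clip} when $W<\infty$. For $W=\infty$, we show that a reward can be much larger than $\beta\bu(x)$ only if $\mu$ has enough alternatives of similar reward, and the KL constraint limits how many there are.

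\begin{lemma}\label{lem:V}
Let $C_1=6/\alpha$ in case \textup{(a)} and $C_1=\max\{1,W\}/\alpha$ otherwise. In the Gibbs case, if $\beta U\le\alpha/2$, then $\eta V\le C_1\max\{\eta,M\}\,\beta U$.
\end{lemma}

If $\eta\le M$, we apply Lemma~\ref{lem:transfer} to all of $\bu$. If $\eta>M$, we apply it to the hidden part $\min\{\bu,C_0f(\nu)\}$ and use Lemma~\ref{lem:eta}. This gives $C=5C_0C_1$; see Appendices~\ref{app:clip}--\ref{app:together}.

\subsection{Removal of Reward Clipping}
Case (a) shows that the upper threshold can be dropped, and Theorem~\ref{thm:on} shows that both can be dropped on-policy. \citet[Section~4.2]{oko2026} expected that removing clipping would not cause a drastic loss. Off-policy, however, the lower threshold is essential.

\begin{theorem}\label{thm:noclip}
Unclipped RLHF satisfies $\Dist(\pirl)\lesssim\beta e^B$ for every $\tau>0$. Conversely, for $\tau=1$ and any $6\le B\le\beta/2$, there is an instance with $-3B\le\log(\mu/\piref)\le B$ on which
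\[
\Dist(\pirl)\gtrsim\frac{\beta e^B}{B(B+\log\beta)} .
\]
The implied constants are absolute.
\end{theorem}

The instance is in the spirit of the $e^{\Omega(\beta)}$ bound of \citet[Theorem~6]{golz2025}; the new point is the dependence on $B$. An alternative that wins with probability about $e^{-B}$ gets a reward about $B$ higher than one that wins with probability $e^{-2B}$, although both are nearly worthless. Unclipped RLHF spends its budget on this difference. The proof is in Appendix~\ref{app:noclip}.

\section{Lower Bounds}\label{sec:lower}
For $h\colon A\to\mathbb R$, call a feasible policy $\pi$ \emph{$h$-based} if $\pi(x)/\piref(x)$ depends on $x$ only through $h(x)$. If ties between maximizers are broken by least KL divergence, then $\pirl$ is $r$-based. It is therefore $\br$-based whenever $r$ is a function of $\br$.

\begin{theorem}\label{thm:lower}
Let $\beta\ge1$, $\tau>0$, $B\ge0$ and $M=\log(2+\tau e^B)$. There is an absolute constant $c_0>0$ such that the following hold.
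\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If $M\le e^{\beta/2}$, there is an instance with $\log(\mu/\piref)\le B$ on which every $\br$-based policy has distortion at least $c_0\Rate(M)$.
\item If $r$ is the $(\alpha,W)$-clipped reward with $\alpha\ge0.47$, the same holds for $r$-based policies with no restriction on $M$.
\end{enumerate}
\end{theorem}

Part (ii) covers the clipping rule of \citet{oko2026}. For any fixed $c$, its worst-case distortion is thus $\Theta(\Rate(M))$ on the whole parameter range. Part (i) shows that other ways of reshaping the reward cannot improve the order.

\begin{proof}[Proof overview]
As in \citet[Theorem~5.1]{oko2026}, the data concentrate on an excellent alternative of reference mass $e^{-B}$, which hides the value of a second, good alternative. We give each of the two a decoy with the same reward, far lower utility and far larger reference mass. A reward-based policy cannot separate either from its decoy, and it earns $O(\tau/(\beta M))$. The optimal policy puts mass of order $\tau/(\tau+\log(1+\beta M))$ on the good alternative. The decoy for the good alternative is new, and it allows $\tau$ to be arbitrarily small. The full proof is in Appendix~\ref{app:lower}.
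\end{proof}

\section{Discussion and Practical Implications}
With on-policy data, unmodified RLHF already has a worst-case guarantee within a factor two of that of NLHF. With off-policy data, the useful modification is a floor on the reward at a fixed win rate against $\mu$, which can be computed from $\br$ and $\mu$. Adding a ceiling makes the guarantee depend on typical rather than worst-case density ratios.

As in \citet{oko2026}, our results concern the population limit and unrestricted reward and policy classes. We have not optimized the constant in Theorem~\ref{thm:main}. Two questions remain.
\begin{itemize}[leftmargin=*]
\item \textbf{What is the on-policy constant at a fixed budget?} As $\beta\to\infty$, the worst-case distortion divided by $\beta$ lies between $\frac12$ and $1$. We do not know how it depends on $\tau$.
\item \textbf{What is the exact off-policy rate without clipping?} The bounds in Theorem~\ref{thm:noclip} differ by a factor $B(B+\log\beta)$, and the lower bound is proved only for $\tau=1$.
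\end{itemize}

\appendix
\section{Proof of Upper Bounds}

\subsection{Standard Tools}\label{app:tools}
Let $g(t)=\sigma(t)-\frac12=\frac12\tanh(t/2)$. It is odd and increasing. On $[0,\infty)$ it is concave, and hence subadditive. Also $g(\beta)\ge g(1)>0.23$ and $a=\E_{u,\,y\sim\mu}[g(\beta u(y))]$.

The Donsker--Varadhan inequality states that for any $h\colon A\to\mathbb R$,
\begin{equation}\label{eq:dv}
h(\pi)\le\KL(\pi\|\pi')+\log\E_{\pi'}[e^h],
\end{equation}
with equality when $\pi\propto\pi'e^h$. If $0\le h\le1$ and $\theta\ge0$, then $e^{\theta h}\le1+(e^\theta-1)h$, so
\begin{equation}\label{eq:dv2}
\theta\,h(\pi)\le\KL(\pi\|\pi')+(e^\theta-1)\,h(\pi').
\end{equation}
Chebyshev's association inequality gives $h(\pi)\ge h(\pi')$ whenever $h$ and $\pi/\pi'$ are both nondecreasing functions of $\br$.

We now justify the two cases of Section~\ref{sec:setting}. Let $A^*$ be the set of maximizers of $r$. If $\tau\ge-\log\piref(A^*)$, then $\piref(\cdot\mid A^*)$ is feasible and we are in the saturated case. Otherwise consider $\pi_\eta\propto\piref e^{\eta r}$. As $\eta$ runs from $0$ to $\infty$, $\KL(\pi_\eta\|\piref)$ moves continuously from $0$ to $-\log\piref(A^*)$, so it equals $\tau$ for some $\eta\in(0,\infty)$. For this $\eta$ and every feasible $\pi$,
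\begin{equation}\label{eq:pyth}
\KL(\pi\|\pi_\eta)=\KL(\pi\|\piref)-\tau+\eta\big(r(\pi_\eta)-r(\pi)\big)\le\eta\big(r(\pi_\eta)-r(\pi)\big).
\end{equation}
Hence $\pi_\eta$ is the unique maximizer.

\subsection{The On-Policy Bound}\label{app:on}
\begin{proof}[Proof of Lemma~\ref{lem:borda}]
Write $v=\beta u(x)$ and $v'=\beta u(y)$, where $u\sim\mathcal D$ and $y\sim\mu$. Then $T(x)=2\E[g(v)]$, so $T(\mu)=2a$. Concavity gives $g(v)\ge g(\beta)u(x)$, which is the left inequality of \eqref{eq:T}. Next,
\[
g(v)\le g(v-v')+2g(v').
\]
For $v\ge v'$ this follows from subadditivity. For $v<v'$ it follows from $g(v)\le g(v')$ and $g(v-v')\ge-g(v')$. Taking expectations gives the right inequality of \eqref{eq:T}.

The function $\psi\circ\sigma$ equals $4g(t)$ for $t\le0$ and $t$ for $t\ge0$, so it is $1$-Lipschitz. Therefore
\[
\psi(\sigma(v-v'))\le\psi(\sigma(-v'))+v=v-4g(v').
\]
Jensen's inequality gives $\psi(b(x))\le\beta\bu(x)-4a$. Finally, $\psi(b(x))+4a\ge4b(x)-2+4a=4s(x)$.
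\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Let $\theta=\min\{1,\eta\}$ and $b_\theta(x)=\E_{y\sim\mu}[\sigma(\theta\br(x)-\theta\br(y))]$. The map $z\mapsto e^{\theta\br(x)}/(e^{\theta\br(x)}+z)$ is convex, and $z\mapsto z^{\theta/\eta}$ is concave. Two applications of Jensen's inequality give
\[
\logit b_\theta(x)\ge\theta\br(x)-\log\E_\mu[e^{\theta\br}]\ge\frac\theta\eta\Big(\eta\br(x)-\log\E_\mu[e^{\eta\br}]\Big)=\frac\theta\eta\log\frac{\pirl(x)}{\mu(x)} .
\]
Since $\psi\ge\logit$ and $\eta/\theta=\max\{1,\eta\}$, averaging over $\pirl$ yields
\[
\tau\le\max\{1,\eta\}\,\E_{\pirl}[\psi(b_\theta)].
\]

It remains to show $\E_{\pirl}[\psi(b_\theta)]\le G$. The function $k(t)=\sigma(t)-\sigma(\theta t)$ is odd, and it is nonnegative for $t\ge0$. By \eqref{eq:foc}, $b(x)-b_\theta(x)=\E_{y\sim\mu}[k(\br(x)-\br(y))]$. Let $h(x)=\frac{\pirl(x)}{\mu(x)}\psi'(b_\theta(x))$. Both factors are positive nondecreasing functions of $\br(x)$, and hence so is $h$. By convexity of $\psi$ and symmetrization,
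\begin{align*}
G-\E_{\pirl}[\psi(b_\theta)]&\ge\E_{x,y\sim\mu}\big[h(x)\,k(\br(x)-\br(y))\big]\\
&=\tfrac12\,\E_{x,y\sim\mu}\big[(h(x)-h(y))\,k(\br(x)-\br(y))\big]\ge0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
Let $\pi$ be feasible. We show that
\begin{equation}\label{eq:goal}
T(\pi)\le G+4a .
\end{equation}
Lemma~\ref{lem:borda} then gives $\tanh(\beta/2)\,\bu(\pi)\le T(\pi)\le G+4a\le\beta U$, which is the theorem. Put $H=4b-2$, so that $H(\pirl)\le G$. By \eqref{eq:T}, the bound $H(\pi)\le2G$ implies \eqref{eq:goal}.

\medskip\noindent\textbf{(i) The saturated case.}
By \eqref{eq:foc}, $\pirl$ is supported on the maximizers of $H$. So $H(\pi)\le H(\pirl)\le G$, and likewise $0=H(\mu)\le G$. Thus $H(\pi)\le2G$.

\medskip\noindent\textbf{(ii) When $\eta\le1$.}
By \eqref{eq:dv2} with $\theta=1$ and Lemma~\ref{lem:budget}, $T(\pi)\le\tau+2(e-1)a\le G+4a$.

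\medskip\noindent\textbf{(iii) When $\eta>1$.}
Let $\tilde\pi\propto\mu e^{\eta H}$. By \eqref{eq:dv} and its equality case,
\[
\eta H(\pi)\le\tau+\log\E_\mu[e^{\eta H}]=\tau+\eta H(\tilde\pi)-\KL(\tilde\pi\|\mu)\le\tau+\eta H(\tilde\pi).
\]
The ratio $\pirl/\tilde\pi$ is proportional to $e^{\eta(\br-4F(\br))}$. This is nondecreasing in $\br$ because $F$ is $\frac14$-Lipschitz. Chebyshev's inequality gives $H(\tilde\pi)\le H(\pirl)\le G$. Lemma~\ref{lem:budget} gives $\tau\le\eta G$. Thus $H(\pi)\le2G$.
\end{proof}

\subsection{Comparing the Clipped Reward with the Utility}\label{app:clip}
\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Since $\br\ge0$, we have $\alpha=F(r_{\min})\le\sigma(r_{\min})$, that is, $r_{\min}\ge-\log\frac{1-\alpha}\alpha$. Hence $r_{\max}-t_0=W+\min\{r_{\min},0\}\in[w,W]$, and
\begin{equation}\label{eq:f}
f(x)=\min\{(\br(x)-t_0)_+,\ r_{\max}-t_0\}.
\end{equation}
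In particular $0\le f\le\min\{\br,W\}$, and $f$ is a nondecreasing $1$-Lipschitz function of $\br$.

For $t\ge0$, the ratio $\sigma(t-z)/\sigma(-z)=(1+e^z)/(1+e^{z-t})$ is nondecreasing in $z$ and equals $2\sigma(t)$ at $z=0$. Therefore $F(t)\ge2\sigma(t)F(0)$. At $t=\br(x)$ this reads $b_0\le\frac12b(x)(1+e^{-\br(x)})$. If $f(x)>0$, then $b(x)>\alpha$, and \eqref{eq:psi} gives
\[
\beta\bu(x)\ge4s(x)\ge2b(x)\big(1-e^{-\br(x)}\big)\ge2\alpha\big(1-e^{-f_1(x)}\big)\ge\alpha f_1(x).
\]
If $f(x)=0$, the first claim is trivial.

For the second claim, \eqref{eq:foc} and \eqref{eq:f} give
\begin{equation}\label{eq:bf}
b(x)-\max\{\alpha,b_0\}=F(\br(x))-F(t_0)\le\min\{(\br(x)-t_0)_+,1\}\le f_1(x)/w .
\end{equation}

\noindent\textbf{(i) When $b_0<\alpha$.}
Since $\mu\ge q\nu$, we have $b(\nu)\ge q\,\E_{x,y\sim\nu}[p(x\succ y)]=q/2$. By \eqref{eq:bf}, $f_1(\nu)\ge w(q/2-\alpha)$. Thus $\bu(x)\le1\le C_0f_1(\nu)$.

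\medskip\noindent\textbf{(ii) When $b_0\ge\alpha$.}
Now \eqref{eq:bf} says that $s\le f_1/w$. For each user $u$, let $m_u$ be the smallest median of $u(y)$ under $y\sim\nu$, and define
\[
\tilde u(x)=\E_u\big[u(x)\mathbf 1\{u(x)\ge m_u\}\big].
\]
Then $\tilde u(\nu)\ge\frac12\E[m_u]$, so $\bu(x)\le\tilde u(x)+\E[m_u]\le\tilde u(x)+2\tilde u(\nu)$. Next,
\[
s(x)=\E_{u,\,y\sim\mu}\big[g(\beta u(x)-\beta u(y))+g(\beta u(y))\big].
\]
The integrand is nonnegative. When $u(y)\le u(x)$, it is at least $g(\beta u(x))\ge u(x)/5$, by subadditivity and concavity. If $u(x)\ge m_u$, such $y$ have $\nu$-mass at least $\frac12$, and hence $\mu$-mass at least $q/2$. Therefore $s\ge q\tilde u/10$, and
\[
\bu(x)\le\frac{10}{qw}\big(f_1(x)+2f_1(\nu)\big)\le C_0\big(f_1(x)+f_1(\nu)\big).\qedhere
\]
\end{proof}

\subsection{Analysis of the Gibbs Policy}
In the Gibbs case, $\pirl=\piref e^{\eta f}/Z$ with $Z=\E_{\piref}[e^{\eta f}]\ge1$, and $\eta V=\tau+\log Z$. Together with \eqref{eq:pyth} and $f\ge0$, this gives
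\begin{equation}\label{eq:basic}
\tau\le\eta V,\qquad\log Z\le\eta V,\qquad\KL(\pi\|\pirl)\le\eta V\quad\text{for all feasible }\pi .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:eta}]
By \eqref{eq:basic}, it suffices to show $\eta f(\nu)\le M+\log Z$. In case (b) this is \eqref{eq:dv}.

In cases (a) and (c), $\nu\le\Lambda\piref$ with $\Lambda=e^{B_q}/q$. Let $\rho=\pirl/\piref$ and $\phi(z)=z\log z-z+1$. Then $\phi\ge0$ and $\E_{\piref}[\phi(\rho)]=\tau$. Also $z\le\phi(z)+2$, because $\phi(z)-z$ has minimum $1-e$. Hence
\begin{equation}\label{eq:mgf}
Z^{-1}\E_\nu[e^{\eta f}]=\E_\nu[\rho]\le2+\E_\nu[\phi(\rho)]\le2+\Lambda\tau=e^M .
\end{equation}
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Apply \eqref{eq:dv2} with $h=d/D$, $\pi'=\pirl$ and $\theta=\log(1+\beta M)$. By \eqref{eq:basic} and $d\le\bu$,
\[
\log(1+\beta M)\,d(\pi)\le D\eta V+\beta MU .
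\]
Also $\tau\,d(\pi)\le\tau D\le D\eta V$. Add the two inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
In cases (b) and (c), $f\le\max\{1,W\}f_1\le C_1\beta\bu$ by Lemma~\ref{lem:clip}. So $V\le C_1\beta U$, which implies the claim.

Consider case (a), and put $N=\max\{\eta,M\}\ge\log2$. By Lemma~\ref{lem:clip}, $f_1(\pirl)\le\beta U/\alpha\le\frac12$, so $\pirl$ gives mass at least $\frac12$ to $\{f\le1\}$. Hence $1/Z=\E_{\pirl}[e^{-\eta f}]\ge e^{-\eta}/2$, and $\log Z\le2N$.

Let $\theta=\min\{1,\eta\}$. For all $x,y\in A$,
\[
\sigma(\br(y)-\br(x))\le e^{\theta(f(y)-f(x))}.
\]
This is trivial if $f(y)\ge f(x)$. Otherwise $\br(y)-\br(x)\le f(y)-f(x)<0$ by \eqref{eq:f}, and we use $\sigma(t)\le e^t$. Average over $y\sim\mu$, and apply \eqref{eq:foc}, Jensen's inequality and \eqref{eq:mgf} with $\nu=\mu$:
\[
1-b(x)\le e^{-\theta f(x)}\big(\E_\mu[e^{\eta f}]\big)^{\theta/\eta}\le\exp\Big(\frac\theta\eta\big(M+\log Z-\eta f(x)\big)\Big).
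\]
On the other hand, \eqref{eq:psi} gives $\logit b(x)\le\beta\bu(x)$, so $-\log(1-b(x))\le1+\beta\bu(x)$. Since $\eta/\theta=\max\{1,\eta\}\le2N$, we obtain
\[
\eta f(x)\le M+\log Z+2N\big(1+\beta\bu(x)\big)\le5N+2N\beta\bu(x).
\]
If $f(x)\ge1$, Lemma~\ref{lem:clip} gives $1\le\beta\bu(x)/\alpha$, and so $\eta f(x)\le6N\beta\bu(x)/\alpha$. If $f(x)<1$, the same lemma gives $\eta f(x)\le N\beta\bu(x)/\alpha$ directly. Average over $x\sim\pirl$.
\end{proof}

\subsection{Putting It All Together}\label{app:together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be feasible and put $Q=\beta M/(\tau+\log(1+\beta M))$. We show that $\bu(\pi)\le5C_0C_1(\beta+Q)U$. Note that $C_0\ge1$ and $C_1\ge1/\alpha$.

If $\beta U>\alpha/2$, then $\bu(\pi)\le1\le2C_1\beta U$. In the saturated case, $f_1(\pirl)=\max_xf_1(x)$, so Lemma~\ref{lem:clip} gives $\bu(\pi)\le2C_0f_1(\pirl)\le2C_0C_1\beta U$. We may therefore assume the Gibbs case and $\beta U\le\alpha/2$.

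\medskip\noindent\textbf{(i) When $\eta\le M$.}
Lemma~\ref{lem:V} gives $\eta V\le C_1\beta MU$. Lemma~\ref{lem:transfer} with $d=\bu$ and $D=1$ gives $\bu(\pi)\le(2C_1+1)QU$.

\medskip\noindent\textbf{(ii) When $\eta>M$ and $f(\nu)\le2V$.}
Lemma~\ref{lem:V} gives $V\le C_1\beta U$, and $f(\pi)\le V$ by optimality. By Lemma~\ref{lem:clip}, $\bu(\pi)\le3C_0V\le3C_0C_1\beta U$.

\medskip\noindent\textbf{(iii) When $\eta>M$ and $f(\nu)>2V$.}
Again $f(\pi)\le V\le C_1\beta U$. Lemma~\ref{lem:eta} gives $\eta f(\nu)\le2\eta(f(\nu)-V)\le2M$. Let $D=C_0f(\nu)>0$ and $d=\min\{\bu,D\}$. Then $D\eta V\le2C_0C_1\beta MU$, and $\bu\le C_0f+d$ by Lemma~\ref{lem:clip}. Lemma~\ref{lem:transfer} gives
\[
\bu(\pi)\le C_0V+d(\pi)\le C_0C_1\beta U+(4C_0C_1+1)QU.\qedhere
\]
\end{proof}

\section{Removal of Reward Clipping}\label{app:noclip}
All our constructions use the following estimate of how much mass a feasible policy can move.

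\begin{lemma}\label{lem:mass}
Let $S\subset A$ with $\delta=\piref(S)\in(0,1)$. Every feasible $\pi$ has $\pi(S)\le2\tau/\log(1+\tau/\delta)$. Some feasible $\pi$ has $\pi(S)\ge\min\{1,\tau/\log(e+\tau/\delta)\}$.
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:dv2} with $h=\mathbf 1_S$, $\pi'=\piref$ and $\theta=\log(1+\tau/\delta)$. For the second, let $\lambda$ be the stated minimum, so that $\lambda\le\tau$. If $\lambda\le\delta$, take $\piref$. Otherwise rescale $\piref$ on $S$ and on its complement so that $S$ has mass $\lambda$. The divergence is at most $\lambda\log(\lambda/\delta)\le\lambda\log(\tau/\delta)\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noclip}]
\textbf{(i) Upper bound.}
If $b_0\ge\frac14$, then $(\frac14,\infty)$-clipping has $r_{\min}\le0$ and leaves $\br$ unchanged. Theorem~\ref{thm:main}(a) gives distortion $O(\beta(1+B))$. If $b_0<\frac14$, then $a>\frac14$. Since $s$ is an increasing function of $\br$, we have $s(\pirl)\ge s(\piref)$, by saturation or by Chebyshev's inequality. By \eqref{eq:psi} and $s\ge0$,
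\[
\beta U\ge4s(\piref)\ge4e^{-B}s(\mu)=4e^{-B}a\ge e^{-B}.
\]
So the distortion is at most $\beta e^B$.

\medskip\noindent\textbf{(ii) The instance.}
Let $A=\{1,2,3,4\}$. Every user has $u(1)=0$ and $u(3)=2B/\beta$. Independently, $u(2)=2B/\beta$ with probability $e^{-B}$ and $u(4)=1$ with probability $\frac14$; otherwise these entries are $0$. Set
\[
\mu=\big(e^{-3B},\ e^{-3B},\ *,\ e^{-3B}/\beta\big),\qquad\piref=\big(*,\ \tfrac1{100},\ e^{-B},\ e^{-B}/\beta\big),
\]
where $*$ is the remaining mass. Then $-3B\le\log(\mu/\piref)\le B$.

\medskip\noindent\textbf{(iii) The rewards.}
Since $\mu(3)\ge1-3e^{-3B}$, \eqref{eq:foc} gives
\[
\big|\sigma(\br(x)-\br(3))-p(x\succ3)\big|\le6e^{-3B}\qquad(x\in A).
\]
For $x\ne3$ we have $p(x\succ3)\le\frac14+e^{-2B}$, so alternative $3$ is the unique maximizer of $\br$. Since $b(1)=b_0$, we have $\br(1)=0$. Taking $x=1$ and $x=2$ gives
\[
\tfrac12e^{-\br(3)}\le e^{-2B}+6e^{-3B},\qquad e^{\br(2)-\br(3)}\ge\tfrac12e^{-B}-6e^{-3B}.
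\]
As $B\ge6$, these imply $\br(3)\ge2B-1$ and $\br(3)-\br(2)\le B+1\le\frac23\br(3)$. Thus $\br(3)\le3\br(2)$.

\medskip\noindent\textbf{(iv) The distortion.}
The set $\{2,3,4\}$ has reference mass below $0.015$. By Lemma~\ref{lem:mass}, every feasible policy gives it mass below $\frac12$. So we are in the Gibbs case, and $\pirl(2)\le\pirl(1)$. This forces $e^{\eta\br(2)}\le100$, and hence $e^{\eta\br(3)}\le10^6$. The normalizing constant is at least $1$, so $\pirl\le10^6\piref$. Therefore
\[
U\le10^6\,\bu(\piref)\le3\cdot10^6\,Be^{-B}/\beta .
\]
By Lemma~\ref{lem:mass} with $S=\{4\}$, some feasible policy has utility at least $1/(4\log(e+\beta e^B))\ge1/(8(B+\log\beta))$. Dividing proves the claim.
\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}
We prove Theorem~\ref{thm:lower}. Write $L=\tau+\log(1+\beta M)$, so that $\Rate(M)=\beta+\beta M/L$. By \eqref{eq:foc}, equal Borda scores give equal rewards. We use the following fact, which holds for every $\mu$. A user with utility vector $t\mathbf 1_x$ contributes exactly $g(\beta t)$ to $b(x)-b(x')$ for each $x'\ne x$, and contributes nothing to the difference between two alternatives other than $x$. We also put
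\[
p^*=\frac{g(1)}{g(1)+g(\beta)}>0.31 .
\]

\subsection{Small Mismatch}
Suppose $M\le\max\{\tau,4\log(2+\beta)\}$. Since $M\ge\log2$, we have $2+\beta\le(1+\beta M)^3$. So $M\le12L$ and $\Rate(M)\le13\beta$. A lower bound of order $\beta$ is known \citep[Theorem~5.2]{oko2026}. We include a short version for our class of policies, using the minority--majority construction of \citet[Theorem~3]{golz2025}.

Let $A=\{1,2,3\}$ and $\mu=\piref=(1-\delta-\delta/\beta,\ \delta/\beta,\ \delta)$. Let $u=\mathbf 1_2$ with probability $p^*$, and $u=\beta^{-1}\mathbf 1_3$ otherwise. Then $b(2)=b(3)$. Every $\br$-based policy $\pi$, and so every $r$-based one, has $\pi(3)=\beta\pi(2)$. By Lemma~\ref{lem:mass},
\[
\bu(\pi)=\frac{\pi(\{2,3\})}{1+\beta}\le\frac{2\tau}{(1+\beta)\log(1+\tau/(2\delta))}.
\]
For small $\delta$, some feasible policy has utility at least $p^*\tau/\log(e+\tau\beta/\delta)$. The ratio of the two bounds tends to $p^*(1+\beta)/2$ as $\delta\to0$. So for small $\delta$ the distortion is at least $\beta/7\ge\Rate(M)/91$.

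\subsection{Large Mismatch}
Suppose $M>\max\{\tau,4\log(2+\beta)\}$. Then $M>4$ and $L\le3M$, so $\Rate(M)\le4\beta M/L$. Also $\tau e^B=e^M-2\ge Me^{M/2}$. It follows that $\delta:=(1+\beta)e^{-B}$ satisfies
\begin{equation}\label{eq:delta}
\delta\le(1+\beta)e^{-M/2}\le\tfrac14,\qquad\tau/\delta\ge e^{M/4}.
\end{equation}

\noindent\textbf{(i) The distributions.}
Let $A=\{1,\dots,5\}$ and $t=\min\{\tau,1\}/4$. Set
\[
\mu=(\epsilon,\ \epsilon,\ \epsilon,\ 1-4\epsilon,\ \epsilon),\qquad\piref=\Big(*,\ \frac t{\beta M},\ t,\ e^{-B},\ \beta e^{-B}\Big).
\]
The remaining mass $*$ is at least $\frac14$. For small $\epsilon>0$ we have $\log(\mu/\piref)\le B$.

\medskip\noindent\textbf{(ii) The users.}
With probabilities $p_1,p_2,p_3$, the utility vector is $u^\circ=(0,\frac12,0,1,0)$, $\beta^{-1}\mathbf 1_5$ or $\beta^{-1}\mathbf 1_3$, respectively. For $x\in\{2,4\}$, let
\[
\Delta_x=\E_{y\sim\mu}\big[\sigma(\beta u^\circ(x)-\beta u^\circ(y))-\sigma(-\beta u^\circ(y))\big]\in(0,1).
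\]
Then
\[
b(4)-b(5)=p_1\Delta_4-p_2g(1),\qquad b(2)-b(3)=p_1\Delta_2-p_3g(1).
\]
As $\epsilon\to0$, we have $\Delta_4\to g(\beta)$ and $\Delta_2\to\sigma(-\beta/2)-\sigma(-\beta)<e^{-\beta/2}$.

For the first part of the theorem, take $(p_1,p_2,p_3)\propto(g(1),\Delta_4,\Delta_2)$. Then $\br(2)=\br(3)$ and $\br(4)=\br(5)$. For small $\epsilon$, we have $p_3\le5e^{-\beta/2}\le5/M$.

For the second part, take $(p_1,p_2,p_3)\propto(g(1),\Delta_4,0)$. Then $r(4)=r(5)$. As $\epsilon\to0$,
\[
b(2)\to\tfrac12-p^*g(\beta/2)\le\tfrac12-0.31\cdot0.12<0.47\le\alpha .
\]
Since $b(3)\le b(2)$, we get $r(2)=r(3)=r_{\min}$ for small $\epsilon$.

In both parts, $p_1\ge\frac1{11}$ and $p_3\le5/M$, and every policy $\pi$ under consideration satisfies $\pi(2)=\pi(3)/(\beta M)$ and $\pi(5)=\beta\pi(4)$.

\medskip\noindent\textbf{(iii) The distortion.}
By \eqref{eq:dv2} with $\theta=1$, $\pi(3)\le\tau+(e-1)t\le2\tau$. By Lemma~\ref{lem:mass} and \eqref{eq:delta}, $\pi(\{4,5\})\le8\tau/M$. Hence
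\[
\bu(\pi)=\pi(3)\Big(\frac{p_1}{2\beta M}+\frac{p_3}\beta\Big)+\pi(\{4,5\})\,\frac{p_1+p_2}{1+\beta}\le\frac{20\tau}{\beta M} .
\]
On the other hand, $\tau/\piref(2)=4\max\{1,\tau\}\beta M$, and
\[
\log\big(e+4\max\{1,\tau\}\beta M\big)\le\log4+\tau+\log(1+\beta M)\le2L .
\]
By Lemma~\ref{lem:mass}, some feasible policy puts mass at least $\tau/(2L)$ on alternative $2$, whose average utility is $p_1/2\ge\frac1{22}$. Therefore
\[
\Dist(\pi)\ge\frac{\beta M}{880L}\ge\frac{\Rate(M)}{3520}.
\]
This proves Theorem~\ref{thm:lower} with $c_0=1/3520$.\qed

\end{document}
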